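# Learning Polynomials from Any Initialization with Small Complex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study gradient descent with random perturbations on two-layer networks with complex weights and a polynomial activation. We show that, for fixed $d$, it learns every degree $d$ polynomial in $n$ variables, from every initialization, in polynomial time, once the network has $d^{O(d)}\binom{n+d-1}{d-1}$ hidden units. Up to a factor depending only on $d$, this many units are needed just to represent such polynomials. The algorithm is ordinary gradient descent on the hidden layer with Gaussian noise added at each step. The noise level may be arbitrarily low, and the running time is polynomial in its inverse. With real weights the statement is false: at the same width, the algorithm can be trapped for a time exponential in the inverse noise level.

## 1. Introduction

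A common explanation for the success of neural networks is that local search does not get stuck once there are more parameters than constraints. Theorems in this direction usually prove something weaker. Some require far more parameters than constraints. Some follow the algorithm only near a well-chosen random starting point. Others exclude bad local minima but give no running time.

Andoni et al. (2014) suggested that complex weights could supply the missing explanation. They considered learning a degree $d$ polynomial in $n$ variables. They showed that, in a network with $n^{O(d)}$ hidden units, a random complex perturbation reduces the error with constant probability, while a real perturbation need not. Their theorem concerns a single perturbation, under conditions on the weights that training may destroy. They therefore left open whether gradient descent with random perturbations reaches the global optimum from every initialization.

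In this work we prove that it does, for networks with biases. It does so in polynomial time, and with essentially the smallest possible network.

**Learning from any initialization.** Let $\phi$ be any polynomial of degree $d\ge2$, such as the truncated exponential used by Andoni et al., and let $g(x)=\sum_{j=1}^m\phi(b_j+w_j\cdot x)$ with complex $b_j,w_j$. The inputs and the target may be real. Polynomials of degree at most $d$ form a space of dimension $N=\binom{n+d}{d}$. To approximate all of them one needs at least $N$ parameters, and hence
$$m\ \ge\ \frac{N}{n+1}\ \ge\ \frac1d\binom{n+d-1}{d-1}.$$
We show that $d^{O(d)}$ times this number suffices for noisy gradient descent to find the best degree $d$ approximation to any target. The width does not depend on the accuracy, the target or the starting point. The input distribution need only have a well-conditioned moment matrix, and it may be an empirical distribution. If a top layer is trained as well, $d^{O(d)}N$ units suffice.

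We also show that real weights fail at the first of these widths, and even at widths of order $N$ (Section 4.5). Our theorem allows weight decay strong enough to erase the weights on irrelevant variables (Section 5). So it does not depend on the noise turning the network into a random feature model.

**Earlier guarantees.** From a random initialization, Andoni et al. (2014) proved convergence with $n^{6d}/\epsilon^3$ units. Daniely (2020) obtained nearly optimal size, up to the dependence on $\epsilon$, from a random initialization that keeps the network close to its linearization. Wang et al. (2020) go beyond the linear regime for low-rank tensors, using a modified algorithm that re-initializes units.

For arbitrary starting points, Venturi et al. (2019) show that real networks with $N$ units, hence about $nN$ parameters, have no spurious valleys; see also Arjevani et al. (2025). For quadratic activation, spurious local minima are absent at width of order $n$ (Soltanolkotabi et al., 2019; Liu, 2021, for complex weights). In degree $d\ge3$ there are critical points with no negative curvature, so the theory of escaping strict saddles (Jin et al., 2017) does not apply.

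General bounds for noisy gradient descent are exponential in the inverse temperature (Raginsky et al., 2017), as are the standard mean-field bounds (Chizat, 2022; Nitanda et al., 2022). For recent analyses of Langevin training by other methods, see Fornasier et al. (2025) and Tsipory et al. (2026). For general targets of degree $d\ge3$, we know of no earlier polynomial-time guarantee for a gradient method with $O_d(N)$ parameters and an arbitrary initialization.

**Why complex weights help.** When the network is stuck, the noise moves it along the set of weights that compute the same function. This set may be very singular, and entropy may hold the weights near its singularities even when the loss does not. Over $\mathbb C$, the set is a complex variety, so it has no mean curvature, and logarithms of norms of holomorphic vectors are subharmonic on it. We turn these two facts into a bounded vector field that expands the Gibbs measure wherever the error is not small. Such a field rules out traps of both kinds.

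The exponent in our running time is large and we have not optimized it. We do not treat non-polynomial activations, or the question of Andoni et al. on smaller networks for sparse polynomials.

## 2. Preliminaries

Inner products are Hermitian and linear in the first argument. Gradients and divergences refer to the underlying real coordinates. We write $\nabla_\xi$ for the real derivative in the direction $\xi$, and $\mathbb B_R$ for the ball of radius $R$ about the origin.

For complex coordinates $t_k$, let $\partial_k$ and $\bar\partial_k$ be the Wirtinger derivatives, and let $\partial_\xi=\sum_k\xi_k\partial_k$. Then
$$\partial_\xi=\tfrac12(\nabla_\xi-i\nabla_{i\xi}),\qquad \operatorname{div}Y=2\operatorname{Re}\sum_k\partial_kY_k. \tag{2.1}$$

**Polynomials.** Let $D$ be a distribution on $\mathbb R^n$ or $\mathbb C^n$ with finite moments, and put $\langle f,g\rangle_D=\mathrm E_{x\sim D}f(x)\overline{g(x)}$. We call $D$ *$B_0$-conditioned*, for $B_0\ge2$, if the nonzero eigenvalues of the Gram matrix of the monomials $x^J$, $|J|\le d$, lie in $[1/B_0,B_0]$.

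For the uniform distribution $\mathbb C(1)^n$ on a product of unit circles, this matrix is the identity. The standard Gaussian and the uniform distribution on $[-1,1]^n$ are $O_d(N^2)$-conditioned. Indeed, the change of basis to Hermite or Legendre products, and its inverse, have entries bounded in terms of $d$.

**Neural networks.** A *unit* is a polynomial map $\Phi:\mathbb C^p\to\mathcal H$ of degree $d\ge2$ into a finite-dimensional complex Hilbert space. The network with weights $\Theta=(\theta_1,\dots,\theta_m)$ computes $g=\sum_j\Phi(\theta_j)$. For a unit vector $v\in\mathbb C^p$, define
$$\Phi_v=\partial_v^d\Phi,\qquad E_v=\operatorname{span}\{\partial_v\Phi(\theta):\theta\in\mathbb C^p\},\qquad M=\max_v\dim E_v.$$
The vector $\Phi_v$ does not depend on $\theta$. The space $E_v$ contains $\partial_v^l\Phi(\theta)$ for all $l\ge1$.

**Learning.** Given a loss $\ell:\mathcal H\to[0,\infty)$, we call $e=\nabla\ell(g)$ the *error*. For an inverse temperature $\beta>0$ and $\kappa\ge0$, put
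$$V(\Theta)=\beta\,\ell(g)+\kappa\|\Theta\|^2.$$
*Noisy gradient descent* is the iteration
$$\Theta_{k+1}=\Theta_k-\eta\nabla V(\Theta_k)+\sqrt{2\eta}\,G_k, \tag{2.2}$$
where the $G_k$ are independent standard Gaussian vectors in $\mathbb R^{2mp}=\mathbb C^{mp}$. Thus the learning rate is $\eta\beta$ and the weight decay, which may be zero, is $\kappa/\beta$. The output is an iterate chosen uniformly at random.

We call the problem *$B$-regular*, for $B\ge2$, if the following hold.

- (A1) $\|\partial_v^l\Phi(0)\|\le B$ for all unit vectors $v$ and all $0\le l\le d$.
- (A2) $\mathrm E_v|\langle a,\Phi_v\rangle|^2\ge\|a\|^2/B$ for all $a\in\mathcal H$, where $v$ is a uniformly random unit vector.
- (A3) $\ell$ is infinitely differentiable, $\ell(0)\le B$, and $\nabla\ell$ is $B$-Lipschitz.
- (A4) $\|\Theta_0\|\le B$ and $\kappa\le B$.

Finally, for a vector field $Y$ on the weight space, let
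$$\mathcal DY=\operatorname{div}Y-\nabla_YV.$$
This is the rate at which the flow of $Y$ expands the measure $e^{-V}d\Theta$.

## 3. Noisy Gradient Descent for Polynomials

In this section we state the main result and reduce it to the construction of a vector field. Let $C_d=(70d^3)^{2d}$.

**Theorem 3.1 (Learning polynomials).** *Fix a polynomial $\phi$ of degree $d\ge2$. Let $D$ be $B_0$-conditioned, and suppose $\|f\|_D$, $\|\Theta_0\|$ and $\kappa$ are at most $B_0$. Let $f^*$ be the best approximation to $f$ in $\|\cdot\|_D$ by a polynomial of degree at most $d$. Consider the loss $\frac12\|g-f\|_D^2$ and either of the following networks, with all displayed weights complex and trained:*

*(a) $g(x)=\sum_{j=1}^m\phi(b_j+w_j\cdot x)$, with $m\ge C_d\big(\binom{n+d-1}{d-1}+1\big)$;*

*(b) $g(x)=\sum_{j=1}^m\alpha_j\phi(b_j+w_j\cdot x)$, with $m\ge C_{d+1}(N+1)$.*

*For $\epsilon,\delta\in(0,1)$ and every $\beta\ge(mnB_0/\epsilon\delta)^{O_\phi(1)}$, noisy gradient descent with a suitable step size, run for $\beta^{O(d)}$ steps, outputs a network with $\|g-f^*\|_D\le\epsilon$ with probability at least $1-\delta$.*

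The theorem also covers learning a degree $d$ polynomial from samples. Take $D$ to be the empirical distribution. For the three distributions of Section 2, Chebyshev's inequality shows that polynomially many samples make the empirical and true Gram matrices agree within a factor of two, with high probability. The empirical error then bounds the true error up to a constant.

Theorem 3.1 is a special case of the following statement.

**Theorem 3.2 (General units).** *For each $d\ge2$ there is a constant $c_0$ with the following property. Suppose the problem is $B$-regular, $m\ge C_d(M+1)$ and $\beta\ge(mpB)^{c_0}$. Run (2.2) with $\eta=\beta^{-20d}$, and choose $k$ uniformly from $\{1,\dots,\lceil\beta^3/\eta\rceil\}$. Then the error at $\Theta_k$ satisfies*
$$\mathrm E\,\frac{\|e\|^2}{1+\|e\|^2}\le\beta^{-1/3}.$$

For example, the unit $\Phi=u_1\otimes\cdots\otimes u_d$ has $M\le dn^{d-1}$. So noisy gradient descent also decomposes any tensor in $(\mathbb C^n)^{\otimes d}$ into $O_d(n^{d-1})$ rank-one terms, to any accuracy and from any start. This is the order of the generic rank.

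*Proof of Theorem 3.1.* Let $\mathcal H\subset L^2(D)$ be the space of polynomials of degree at most $d$. Then $e=g-f^*$.

In case (a), write $v=(v_0,v')$. We have
$$\partial_v\Phi=(v_0+v'\cdot x)\,\phi'(b+w\cdot x).$$
This is a fixed affine function times a polynomial of degree at most $d-1$. Hence $M\le\binom{n+d-1}{d-1}$.

To check (A2), note that $\Phi_v$ is a fixed nonzero multiple of $(v_0+v'\cdot x)^d$. Distinct monomials of degree $d$ in $v$ are orthogonal on the unit sphere of $\mathbb C^p$, and each has second moment at least $(p+d)^{-d}$. Therefore, for $a\in\mathcal H$,
$$\mathrm E_v|\langle a,\Phi_v\rangle|^2\ge\frac{\Omega_\phi(1)}{(p+d)^d}\sum_{|J|\le d}|\langle a,x^J\rangle_D|^2\ge\frac{\Omega_\phi(1)}{(p+d)^dB_0}\|a\|_D^2.$$
The other conditions are immediate, so the problem is $B$-regular with $B=(nB_0)^{O_\phi(1)}$.

In case (b), the unit has degree $d+1$ and $M\le N$. Now $\Phi_v$ is a fixed nonzero multiple of $v_\alpha(v_0+v'\cdot x)^d$, and the same computation applies. In both cases, Theorem 3.2 and Markov's inequality give $\Pr[\|e\|>\epsilon]\le2\beta^{-1/3}/\epsilon^2\le\delta$. □

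We now turn to Theorem 3.2. We do not show that the iteration mixes. Instead we use the fact that, at most times, its law has small Fisher information relative to the Gibbs measure (Balasubramanian et al., 2022; Liu et al., 2024). Such a law cannot put much mass where a bounded field expands that measure. The use of vector fields to certify escape follows Zhang et al. (2017).

Put $R=\beta^3$ and $\Gamma=\beta^{6d}$.

**Lemma 3.3.** *In the setting of Theorem 3.2, let $\psi:\mathbb C^{mp}\to[0,1]$ be continuous and $\Gamma$-Lipschitz on $\mathbb B_R$. Suppose a smooth field $Y$ satisfies $\|Y\|\le1$ and $\mathcal DY\ge\psi-\Delta$ on $\mathbb B_R$, where $\Delta\ge0$. Then $\mathrm E\,\psi(\Theta_k)\le\Delta+2\beta^{-1/2}$.*

*Proof.* Let $r=2mp$ and $T=\eta\lceil\beta^3/\eta\rceil\in[\beta^3,2\beta^3]$. We take $c_0$ large enough that each factor of size $(mpB)^{O_d(1)}$ below is at most $\beta^{0.1}$.

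By (A1) and polarization, the $l$-th derivative of $g$ on a ball of radius $\varrho\ge1$ is at most $(mpB)^{O_d(1)}\varrho^{d-l}$. By (A3) and $\ell\ge0$, we have $\|\nabla\ell(0)\|\le2B$. Hence $\|\nabla V\|,\|\nabla^2V\|\le\Gamma$ on $\mathbb B_R$, and $V\le\beta^{1.1}$ within distance $1$ of $\Theta_0$.

*The first step.* The event $\|\Theta_1-\Theta_0\|\le1$ fails with probability at most $\eta^2\Gamma^2+2r\eta\le\beta^{-10}$. We condition on it. The resulting law $\nu_0$ of $\Theta_1$ has density at most $\eta^{-r}$.

Choose a smooth $\tilde V\ge0$ equal to $V$ on $\mathbb B_R$ and to $\|\Theta\|^2$ outside $\mathbb B_{2R}$. Let $\mu$ be the probability measure proportional to $e^{-\tilde V}$. Since $\int e^{-\tilde V}\le(5R)^r$, we get
$$\nu_0\le e^{\beta^2}\mu. \tag{3.1}$$
Let $X_t$ solve $dX_t=-\nabla\tilde V(X_t)\,dt+\sqrt2\,dW_t$ with $X_0\sim\nu_0$, and let $\nu_t$ be its law.

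*Confinement.* We use the time reversal argument of Lyons & Zheng (1988). Suppose first that $X_0\sim\mu$. Then $X_{T-t}$ solves the same equation, with another Brownian motion $\hat W$. Subtracting the two equations cancels the drift and gives
$$X_t-X_0=\tfrac1{\sqrt2}\big(W_t-\hat W_T+\hat W_{T-t}\big).$$
By the maximal inequality in each coordinate, $\sup_{t\le T}\|X_t-X_0\|\ge R/4$ has probability at most $4r\exp(-R^2/144rT)$. By (3.1), starting from $\nu_0$ multiplies this bound by at most $e^{\beta^2}$. So $X$ stays in $\mathbb B_{R/2}$ up to time $T$, except with probability $\beta^{-10}$.

*Testing against $Y$.* Let $F_t=d\nu_t/d\mu$, which is smooth and positive for $t>0$, and let $I_t=\int\|\nabla\log F_t\|^2d\nu_t$. The entropy dissipation identity (Bakry et al., 2014, Section 5.2) states that $\frac d{dt}\mathrm{KL}(\nu_t\|\mu)=-I_t$. With (3.1) it gives $\int_0^TI_t\,dt\le\beta^2$.

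Take a smooth cutoff $0\le\vartheta\le1$ supported in $\mathbb B_R$, equal to $1$ on $\mathbb B_{R/2}$, with $\|\nabla\vartheta\|\le3/R$. Integrating by parts,
$$\int\vartheta\,\mathcal DY\,d\nu_t=-\int\big(\nabla_Y\vartheta+\vartheta\,\nabla_Y\log F_t\big)d\nu_t\le3/R+\sqrt{I_t}.$$
Averaging over $t$ yields
$$\frac1T\int_0^T\mathrm E\,\psi(X_t)\,dt\le\Delta+3/R+\beta^{-1/2}+\beta^{-10}. \tag{3.2}$$

*Discretization.* Write $\underline t=\eta\lfloor t/\eta\rfloor$. Until $X$ leaves $\mathbb B_R$, we have $\|X_t-X_{\underline t}\|\le\Gamma\eta+\sqrt2\|W_t-W_{\underline t}\|$. The right side has mean square at most $6r\eta$. Replacing $X_t$ by $X_{\underline t}$ in (3.2) therefore costs at most $\Gamma\sqrt{6r\eta}+\beta^{-10}\le\beta^{-7}$.

The iterates $\Theta_1,\Theta_2,\dots$ are the values at times $0,\eta,\dots$ of the process whose drift is frozen at time $\underline t$. Stop both processes when they leave $\mathbb B_R$. By Girsanov's theorem, the relative entropy of the stopped diffusion with respect to the stopped frozen process is at most $\frac14T\Gamma^2\cdot6r\eta\le\beta^{-12}$. By Pinsker's inequality, their total variation distance is at most $\beta^{-6}$. Stopping affects $X$ with probability at most $\beta^{-10}$. Adding these errors to (3.2) proves the lemma. □

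*Proof of Theorem 3.2.* For a unit vector $v$, define
$$h=\langle e,\Phi_v\rangle,\qquad \chi_v=\frac{|h|^2}{1+|h|^2}. \tag{3.3}$$
The function $\chi_v$ is $\Gamma$-Lipschitz on $\mathbb B_R$. Theorem 4.1 below supplies a field for $\psi=\chi_v$ with $\Delta=(mB)^{d+3}/\beta$. So Lemma 3.3 gives $\mathrm E\,\chi_v(\Theta_k)\le3\beta^{-1/2}$ for every $v$. By (A1) and (A2),
$$\mathrm E_v\,\chi_v\ge\frac{\|e\|^2/B}{1+B^2\|e\|^2}\ge\frac1{B^3}\cdot\frac{\|e\|^2}{1+\|e\|^2}.$$
The theorem follows, since $3B^3\beta^{-1/2}\le\beta^{-1/3}$. □

## 4. Perturbation at an Arbitrary Point

In this section we construct the vector field. It is used only in the analysis. Its bounds must not deteriorate with the size of the weights, because the weights may grow during training.

**Theorem 4.1.** *Suppose the problem is $B$-regular, $m\ge C_d(M+1)$ and $\beta\ge(mB)^{d+3}$. For every unit vector $v$ and every $R>0$ there is a smooth field $Y$ on $\mathbb C^{mp}$ with $\|Y\|\le1$ and*
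$$\mathcal DY\ge\chi_v-(mB)^{d+3}/\beta\qquad\text{on }\mathbb B_R.$$

Here is the idea. We move every unit along the same direction $v$. Then $g$ changes only within $E_v$, so holding $g$ fixed imposes at most $M$ constraints instead of $N$. This saves the factor $n$ in the width. Holding the weight decay term fixed imposes one more constraint.

We give each unit a radius within which the network can compensate for that unit's nonlinear effect. If some radius is large, the network can produce the function $\Phi_v$ to first order, and so it can descend. If all radii are small, most units are near degenerate points. We then push them away while holding $g$ fixed, which expands volume.

Throughout, let
$$\gamma=\frac1{70d^3},\qquad s=(mB)^{-1/2},$$
so that $M+1\le\gamma^{2d}m$. Write $\theta_j=\theta_j^\perp+s\,t_jv$ with $\theta_j^\perp\perp v$. All fields below move only $t\in\mathbb C^m$, and we write them in these coordinates. This linear change of coordinates does not affect $\mathcal D$. Lengths in the original coordinates are $s$ times the lengths in $t$.

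### 4.1. Perturbation radii

Let $\Lambda$ be a large number, to be chosen last. In the space $\mathcal E=E_v\oplus\mathbb C$, define
$$a_j=a_j^{(1)}=(\Lambda\,\partial_jg,\ \kappa s^2\bar t_j),\qquad a_j^{(l)}=(\Lambda\,\partial_j^lg,\ 0)\quad(l\ge2).$$
These vectors do not depend on $t_k$ for $k\ne j$, and $\partial_ja_j^{(l)}=a_j^{(l+1)}$. They are holomorphic in $t_j$ for $l\ge2$. Moreover,
$$\bar\partial_ja_j=c:=(0,\kappa s^2),\qquad\|c\|\le1/m,\qquad a_j^{(d)}=q:=(\Lambda s^d\Phi_v,0).$$
Note that $q$ is a constant vector, the same for all $j$.

The vector $\sum_j\xi_ja_j$ records the effect of a move $\xi\in\mathbb C^m$. Its first component is $\Lambda\nabla_\xi g$. Twice the real part of its second component is $\nabla_\xi(\kappa\|\Theta\|^2)$.

Given positive numbers $\omega_j$, which will be the squared radii, put
$$K=I+\sum_j\omega_ja_ja_j^*,\qquad\langle a,b\rangle_K=b^*K^{-1}a,\qquad|\xi|_\omega^2=\sum_j|\xi_j|^2/\omega_j.$$
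Let $\|a\|_K$ be the corresponding norm, so $\|a\|_K\le\|a\|$. We choose the radii by comparing higher derivatives with the first, as in Smale (1986). The fixed point argument is modeled on the one for Lewis weights (Cohen & Peng, 2015).

**Lemma 4.2.** *There are smooth functions $\omega_j:\mathbb C^{mp}\to(0,1]$ such that, for every $j$,*
$$\omega_j+\sum_{l=2}^d\omega_j^l\|a_j^{(l)}\|_K^2=1. \tag{4.1}$$

*Proof.* Given $u\in\mathbb R^m$, form $K$ with weights $e^{u_j}$. With this $K$ held fixed, (4.1) has a unique positive root $\omega_j$, which is simple and at most $1$. Let $\mathcal T(u)_j$ be its logarithm. Then $\mathcal T$ is smooth in $u$ and $\Theta$.

If $u$ changes by at most $\varrho$ in each coordinate, every squared $K$-norm changes by a factor between $e^{-\varrho}$ and $e^{\varrho}$. These norms multiply powers $\omega_j^l$ with $l\ge2$. So the root changes by a factor between $e^{-\varrho/2}$ and $e^{\varrho/2}$. Thus $\mathcal T$ is a $\frac12$-contraction in the sup norm. Its unique fixed point is smooth in $\Theta$ by the implicit function theorem. □

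We use these radii from now on. Write $u_j=\log\omega_j$ and $\sigma_{j,l}=\omega_j^{l/2}\|a_j^{(l)}\|_K$. The matrix $A$ with columns $\sqrt{\omega_j}\,K^{-1/2}a_j$ satisfies $AA^*=I-K^{-1}$, so $\|A\|\le1$. Together with (4.1), this gives
$$\sigma_{j,l}\le1,\qquad\sum_{l\ge2}\sigma_{j,l}^2=1-\omega_j,\qquad\sum_j\sigma_{j,1}^2\le M+1\le\gamma^{2d}m. \tag{4.2}$$

For $\zeta\in\mathcal E$, define the *compensating move* $\mathcal C\zeta\in\mathbb C^m$ by $(\mathcal C\zeta)_k=\omega_k\langle\zeta,a_k\rangle_K$. From $\|A\|\le1$ and the definition of $K$,
$$\Big\|\sum_j\xi_ja_j\Big\|_K\le|\xi|_\omega,\qquad|\mathcal C\zeta|_\omega\le\|\zeta\|_K,\qquad\sum_k(\mathcal C\zeta)_ka_k=\zeta-K^{-1}\zeta. \tag{4.3}$$
We also have $\|K^{-1}\zeta\|\le\|\zeta\|_K$.

The next lemma shows that everything varies slowly on the scale of the radii, with absolute constants.

**Lemma 4.3.** *For all $\xi\in\mathbb C^m$ and all $j$,*
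$$|\partial_\xi u_j|\le6|\xi|_\omega,\qquad\|K^{-1/2}(\partial_\xi K)K^{-1/2}\|\le10|\xi|_\omega.$$

*Proof.* By (2.1) it suffices to prove the bounds for $\nabla_\xi$, which we denote by a dot. Assume $|\xi|_\omega=1$.

We have $\dot a_j=\xi_ja_j^{(2)}+\bar\xi_jc$, so $\sqrt{\omega_j}\,\|\dot a_j\|_K\le2|\xi_j|/\sqrt{\omega_j}$. The matrix $A'$ with columns $\sqrt{\omega_j}\,K^{-1/2}\dot a_j$ thus has Frobenius norm at most $2$. Now
$$\Xi:=K^{-1/2}\dot KK^{-1/2}=A\operatorname{diag}(\dot u)A^*+A'A^*+AA'^*,$$
so $\|\Xi\|\le\|\dot u\|_\infty+4$.

Differentiating (4.1), and using $|\xi_j|\le\sqrt{\omega_j}$, gives
$$|\dot u_j|\Big(\omega_j+\sum_{l\ge2}l\sigma_{j,l}^2\Big)\le\|\Xi\|\sum_{l\ge2}\sigma_{j,l}^2+2\sum_{l\ge2}\sigma_{j,l}\sigma_{j,l+1}\le(\|\Xi\|+2)\sum_{l\ge2}\sigma_{j,l}^2.$$
Hence $\|\dot u\|_\infty\le\|\Xi\|/2+1$. The two inequalities give $\|\Xi\|\le10$ and $\|\dot u\|_\infty\le6$. □

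We next bound the volume lost by compensating.

**Lemma 4.4.** *For every smooth function $\zeta$ with values in $\mathcal E$,*
$$\Big|\sum_k\partial_k(\mathcal C\zeta)_k-\sum_k\omega_k\langle\partial_k\zeta,a_k\rangle_K\Big|\le14\sqrt m\,\|\zeta\|_K.$$

*Proof.* Let $\xi=\mathcal C\zeta$, so that $\xi_k=\omega_ka_k^*K^{-1}\zeta$. We have $\partial_k(a_k^*)=c^*$ and
$$\partial_kK=\omega_ka_k^{(2)}a_k^*+\omega_ka_kc^*+\sum_j(\partial_ku_j)\,\omega_ja_ja_j^*.$$
By the product rule, the difference in the statement equals
$$\sum_k\xi_k\,\partial_ku_k-\sum_k\xi_k\,\omega_k\langle a_k^{(2)},a_k\rangle_K-\sum_k\xi_k\,\partial_{\mathcal Ca_k}u_k+\langle\zeta,c\rangle_K\sum_k\omega_k(1-\sigma_{k,1}^2).$$
By Lemma 4.3, (4.2) and (4.3), the coefficients of $\xi_k$ in the first three sums are at most $6/\sqrt{\omega_k}$, $1/\sqrt{\omega_k}$ and $6/\sqrt{\omega_k}$ in modulus. Also $\sum_k|\xi_k|/\sqrt{\omega_k}\le\sqrt m\,\|\zeta\|_K$. The last term is at most $m\|c\|\,\|\zeta\|_K\le\|\zeta\|_K$. □

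This is the first place where complex weights matter. With real weights, differentiating $a_k^*$ would produce $a_k^{(2)}$ in addition to $c$. That is the mean curvature term, and it would change $\sqrt m$ to $m$.

### 4.2. Perturbation of one hidden unit

We now find a move for each unit that is short compared with its radius, but has substantial divergence when the unit is degenerate.

**Lemma 4.5.** *For each $j$ there are a smooth complex function $y_j$ and a function $H_j$ with values in $[0,1]$ such that:*

*(i) $|y_j|\le\gamma\sqrt{\omega_j}$;*

*(ii) $|\partial_\xi y_j-H_j\xi_j|\le23d\gamma\sqrt{\omega_j}\,|\xi|_\omega$ for all $\xi$;*

*(iii) if $\omega_j\le1/2$, then $H_j\ge d^{-2}-2\gamma-2\gamma^{2-2d}\sigma_{j,1}^2$.*

*Proof.* Put $z_l=\gamma^l\sigma_{j,l}$, so that $z_l^2=(\gamma^2\omega_j)^l\|a_j^{(l)}\|_K^2$. Define
$$Z=\gamma^{2d+1}+\sum_{l=1}^dz_l^2,\qquad U=\sum_{l=1}^{d-1}(\gamma^2\omega_j)^{l+1}\langle a_j^{(l)},a_j^{(l+1)}\rangle_K,$$
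$$y_j=\frac UZ,\qquad H_j=\frac1Z\sum_{l=2}^dz_l^2-\frac{|U|^2}{\gamma^2\omega_jZ^2}.$$
Let $\Sigma=\sum_{l<d}z_lz_{l+1}$. Then $|U|\le\gamma\sqrt{\omega_j}\,\Sigma$ and $\Sigma^2\le Z\sum_{l\ge2}z_l^2\le Z^2$. This proves (i) and $0\le H_j\le1$.

For (ii), first differentiate with $\omega_j$ and $K$ held fixed. Then only $t_j$ matters, and since $a_j^{(l)}$ is holomorphic for $l\ge2$,
$$\partial_jU=\sum_{l\ge2}z_l^2,\qquad\partial_jZ=\frac{\bar U}{\gamma^2\omega_j}+\gamma^2\omega_j\langle a_j,c\rangle_K.$$
This contributes $H_j\xi_j$ to $\partial_\xi y_j$, plus an error from $c$ of modulus at most $|y_j|\,|\xi_j|\,z_1/(mZ)$. We have $z_1/Z\le Z^{-1/2}\le\gamma^{-d-1/2}\le m$. So this error is at most $\gamma\sqrt{\omega_j}\,|\xi|_\omega$.

It remains to differentiate $\omega_j$ and $K$. By Lemma 4.3, this contributes at most $(6d+10)\gamma\sqrt{\omega_j}\,\Sigma\,|\xi|_\omega$ to $\partial_\xi U$, and at most $(6d+10)Z|\xi|_\omega$ to $\partial_\xi Z$. The total error is at most $(12d+21)\gamma\sqrt{\omega_j}\,|\xi|_\omega$. This proves (ii), as $d\ge2$.

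For (iii), the adjacency matrix of the path on $d$ vertices has largest eigenvalue $2\cos\frac\pi{d+1}$. Hence $\Sigma\le Z\cos\frac\pi{d+1}$, and
$$H_j\ge\sin^2\frac\pi{d+1}-\frac{\gamma^{2d+1}+z_1^2}{Z}.$$
The first term is at least $d^{-2}$. If $\omega_j\le1/2$, then (4.2) gives $Z\ge\gamma^{2d}/2$, and (iii) follows. □

### 4.3. Perturbation of many hidden units

We now move all units at once and compensate for their combined effect. Let
$$\zeta=\sum_jy_ja_j,\qquad S=y-\mathcal C\zeta.$$

**Lemma 4.6.** *The field $S$ satisfies $|S|_\omega\le2\gamma\sqrt m$ and $\|\sum_kS_ka_k\|\le\gamma\sqrt m$. At every point, $\operatorname{div}S\ge-m/d^2$. At points where all $\omega_j\le1/2$, we have $\operatorname{div}S\ge m/d^2$.*

*Proof.* By Lemma 4.5(i) and (4.3), $\|\zeta\|_K\le|y|_\omega\le\gamma\sqrt m$ and $\sum_kS_ka_k=K^{-1}\zeta$. This gives the first two claims.

By Lemma 4.5(ii), $\sum_j\partial_jy_j$ is within $23d\gamma m$ of $\sum_jH_j$. By Lemma 4.4, $\sum_k\partial_k(\mathcal C\zeta)_k$ is within $14\gamma m$ of
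$$\sum_k\omega_k\langle\partial_k\zeta,a_k\rangle_K=\sum_ky_k\,\omega_k\langle a_k^{(2)},a_k\rangle_K+\sum_j\partial_{\mathcal Ca_j}y_j.$$
The first sum on the right has modulus at most $\gamma m$. For the second, Lemma 4.5(ii) gives $|\partial_\xi y_j|\le2\sqrt{\omega_j}\,|\xi|_\omega$. So its modulus is at most $2\sum_j\sigma_{j,1}\le2\gamma m$, by (4.2). Altogether,
$$\tfrac12\operatorname{div}S\ge\sum_jH_j-(23d+17)\gamma m\ge\sum_jH_j-32d\gamma m.$$
Since $H_j\ge0$, this gives $\operatorname{div}S\ge-m/d^2$.

If all $\omega_j\le1/2$, then Lemma 4.5(iii) and (4.2) give $\sum_jH_j\ge(d^{-2}-4\gamma)m$. In that case $\operatorname{div}S\ge2(d^{-2}-34d\gamma)m\ge m/d^2$. □

### 4.4. Combining perturbation and descent

*Proof of Theorem 4.1.* Let $h$ and $\chi=\chi_v$ be as in (3.3). We write $o(1)$ for quantities that tend to zero uniformly on $\mathbb B_R$ as $\Lambda\to\infty$, with all other parameters fixed.

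By Lemma 4.6, $\|\nabla_Sg\|\le\gamma\sqrt m/\Lambda$ and $|\nabla_S(\kappa\|\Theta\|^2)|\le2\gamma\sqrt m$. Both $\ell(g)$ and $\chi$ are smooth functions of $g$ alone. Therefore
$$\mathcal D(\chi S)\ge\chi\,(\operatorname{div}S-2\gamma\sqrt m)-o(1). \tag{4.4}$$

Next define the descent field
$$P=-\mathcal C(\tau q),\qquad\tau=\frac h{1+|h|^2}\cdot\frac1{1+\|q\|_K^2}.$$
Since $\|\tau q\|_K\le1/4$, equation (4.3) shows that $|P|_\omega\le1/4$ and that $\sum_kP_ka_k$ is within $1/4$ of $-\tau q$. Hence $\nabla_Pg=-\tau s^d\Phi_v+o(1)$, and the weight decay term changes at rate at most $1/2$. It follows that
$$-\nabla_PV\ge\frac{\beta s^d\chi}{1+\|q\|_K^2}-\frac12-o(1).$$

As $q$ is constant, Lemma 4.4 gives $|\operatorname{div}P|\le7\sqrt m+2|\partial_{\mathcal Cq}\tau|$. We differentiate the two factors of $\tau$ in turn.

For the first factor, (4.3) gives $\|\nabla_{\mathcal Cq}g\|\le\|(I-K^{-1})q\|/\Lambda\le B$, and likewise in the direction $i\mathcal Cq$. So $h$ changes at rate at most $B^3$ in these directions. The map $h\mapsto h/(1+|h|^2)$ is $1$-Lipschitz, so this factor contributes at most $B^3$.

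By Lemma 4.3, the second factor contributes at most $5\|q\|_K^3/(1+\|q\|_K^2)^2\le2$. Since $7\sqrt m+2B^3+5\le2B^3\sqrt m$, we obtain
$$\mathcal DP\ge\frac{\beta s^d\chi}{1+\|q\|_K^2}-2B^3\sqrt m-o(1). \tag{4.5}$$

Finally, let $\rho=2^dm/(\beta s^d)$, which is at most $1$, and set
$$Y=\chi S+\rho P.$$
In the original coordinates, $\|Y\|\le s(2\gamma\sqrt m+1/4)\le1$. By (4.4) and (4.5),
$$\mathcal DY\ge\chi\left[\operatorname{div}S+\frac{2^dm}{1+\|q\|_K^2}-2\gamma\sqrt m\right]-2\rho B^3\sqrt m-o(1).$$

We claim that the bracket is always at least $1$. If all $\omega_j\le1/2$, it is at least $m/d^2-2\gamma\sqrt m\ge1$, by Lemma 4.6. Otherwise some $\omega_j>1/2$. The term $l=d$ of (4.1) then gives $\|q\|_K^2\le2^d$, and the bracket is at least $-m/d^2+4m/5-2\gamma\sqrt m\ge1$.

Choose $\Lambda$ so large that the $o(1)$ term is at most $\rho B^3\sqrt m$. Since $3\rho B^3\sqrt m\le(mB)^{d+3}/\beta$, the theorem follows. □

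This completes the proofs of Theorems 3.1 and 3.2.

### 4.5. Traps for real weights

Andoni et al. (2014) and Wang et al. (2020) give real networks that are stuck because all their units coincide. The next example has distinct units and a nondegenerate local minimum. For large $n$, its range of widths contains the width required in Theorem 3.1(a).

**Lemma 4.7.** *Let $\phi(z)=z^d$ with $d\ge5$ odd, let $D$ be the standard Gaussian on $\mathbb R^n$, and let $2\lceil N/(n+1)\rceil\le m\le\binom nd$. Consider network (a) with real weights, real noise and $\kappa=0$. There are a target, which this network can represent exactly, and an initialization with the following property. As $\beta\to\infty$ with $\eta\beta\to0$, the error stays bounded away from zero for $e^{\Omega(\beta)}$ steps, with probability tending to $1$.*

*Proof.* For $d\ge5$, a generic complex form of degree $d$ in $n+1$ variables is a sum of $\lceil N/(n+1)\rceil$ powers of linear forms (Alexander & Hirschowitz, 1995). Every real form is a real linear combination of at most twice as many real powers (Blekherman & Teitler, 2015). Since $d$ is odd, the coefficients can be absorbed into the weights. So the network represents every real polynomial of degree at most $d$.

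The linear map $e\mapsto\langle(b+w\cdot x)^d,e\rangle_D$ sends polynomials of degree at most $d$ to forms of degree $d$ in $(b,w)$. It is injective, hence bijective. Choose $e_*$ whose image is
$$Q(b,w)=b^{d-4}\sum_{a=1}^n(w_a^2-b^2)^2.$$
At each point $(1,w)$ with $w\in\{\pm1\}^n$, both $Q$ and its gradient vanish. The Hessian there is positive semidefinite, with kernel spanned by $(1,w)$.

The $\binom nd$ multilinear monomials of degree $d$ are linearly independent on the cube. So we can choose $m$ such points for which the polynomials $(1+w_j\cdot x)^d$ are linearly independent. Call this network $\Theta_*$ and its output $g_*$, and take $f=g_*-e_*$. The loss equals
$$\tfrac12\|e_*\|_D^2+\sum_jQ(\theta_j)+\tfrac12\|g-g_*\|_D^2.$$
At $\Theta_*$, the Hessian of the second term is positive except on rescalings of the units. The Hessian of the third term is positive semidefinite, and positive on these rescalings. So $\Theta_*$ is a nondegenerate local minimum.

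Start at $\Theta_*$. There are $\lambda,\varrho>0$, independent of $\beta$, such that within distance $\varrho$ of $\Theta_*$ the error is at least $\|e_*\|_D/2$, and a gradient step shrinks the distance to $\Theta_*$ by a factor $1-a$, where $a=\lambda\eta\beta\le1/2$.

Let $r=m(n+1)$. Let $A_k$ be the expectation of $\exp(\lambda\beta\|\Theta_k-\Theta_*\|^2/4)$ times the indicator that all earlier iterates lie in this ball. A Gaussian integral and Jensen's inequality give
$$A_{k+1}\le(1-a)^{-r/2}A_k^{1-a}.$$
Since $A_0=1$, induction gives $A_k\le e^r$. So the first exit occurs at any given step with probability at most $\exp(r-\lambda\beta\varrho^2/4)$. A union bound finishes the proof. □

## 5. Polynomials over few variables

Theorem 3.1 allows $\kappa$ to be any polynomially large number. We close by showing that the network then identifies the relevant variables while it learns. This is a quantitative form of Lemma 6.1 of Andoni et al. (2014), and it uses their scaling argument.

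**Corollary 5.1.** *Consider network (a) with $D=\mathbb C(1)^n$, $\kappa\ge1$, and the parameters of Theorem 3.2. Let $f$ be a polynomial, and let $\Theta'$ collect the weights on the variables that do not occur in $f$. Then the output satisfies*
$$\mathrm E\,\frac{\|\Theta'\|^2}{1+\|\Theta'\|^2}\le\frac{mn}\kappa+2\beta^{-1/2}.$$

*Proof.* Scaling $\Theta'$ by $\lambda$ multiplies each monomial of $g$ by $\lambda$ raised to its degree in the irrelevant variables. Monomials are orthogonal, and those that change do not occur in $f$. So the derivative of the loss in the direction $\Theta'$ is nonnegative. The field $Y=-\Theta'/(2\kappa\sqrt{1+\|\Theta'\|^2})$ therefore satisfies $\|Y\|\le1$ and
$$\mathcal DY\ge\frac{\|\Theta'\|^2}{1+\|\Theta'\|^2}-\frac{mn}\kappa.$$
Apply Lemma 3.3. □

Thus, for $\kappa\gg mn$, a single run both fits the target and drives the irrelevant weights close to zero, whatever their initial values.
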